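# Information Design for Resource Competition on Spatial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private signaling when $N$ agents compete for stochastic resources at $m$ locations, and each agent can reach only some of the locations. Yang, Iyer and Frazier computed the welfare-optimal mechanism for a single destination. Zhou, Nguyen and Xu extended this to a constant number of locations, with a running time of order $N^{O(m)}$. We let the number of locations grow.

For an explicitly listed prior, we compute an optimal mechanism in polynomial time whenever the graph joining agents to reachable locations has bounded treewidth. We then assume that crowding weakly lowers individual shares and weakly raises their total. Under this assumption we compute an exactly persuasive mechanism with welfare at least $\mathrm{OPT}-\varepsilon V-4\sqrt{VD}$. Here $V$ is the expected resource collected under an optimal mechanism, and $D$ counts only one share per occupied location. For fixed $\varepsilon$ and boundedly many options per agent, this takes polynomial time on networks with a layering of bounded width, including planar networks. On networks with such a layering, the term $\sqrt{VD}$ is necessary up to a constant factor unless $\mathrm P=\mathrm{NP}$. If shares also lie in $[0,1]$, we obtain additive error $\varepsilon N$ on every network in time $(m/\varepsilon)^{O(m)}$ times a fixed polynomial.

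## 1 Introduction

A ride-hailing platform observes demand in hundreds of neighborhoods, while each driver considers only a few nearby ones. The platform can reposition drivers by advising them privately, provided that they find it in their interest to follow the advice. The same problem faces an agency advising migrant workers or herders.

Yang, Iyer and Frazier [18] solved this problem when all agents choose between staying and moving to one destination. They also identified the obstacle in larger networks. Agents drawn to one location displace others, who displace others in turn, so a local signal can have distant effects. They asked whether mechanisms with provable welfare guarantees can be found when there are many locations.

How much welfare can such displacement destroy? Can the principal plan region by region and still give advice that everyone is willing to follow? We answer the first question with a square-root bound that holds on every network. We then use this bound to answer the second.

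### 1.1 Overview of Model and Main Results

Each agent has a menu of at most $s$ options and her own cost for each. Her share of the resource at a location depends on a random state and on the number of agents there. The *access graph* joins each agent to the locations on her menu. Let $I$ be the input length, with the prior listed explicitly.

In Section 3 we compute an optimal private mechanism in time $(sN)^{O(w)}\mathrm{poly}(I)$, where $w$ is the treewidth of the access graph (Theorem 1). The model of [18] has $w=1$, and any instance with $m$ locations has $w\le m$. The theorem therefore contains the polynomial-time results for private signaling in [18] and [19]. It also covers arbitrarily large trees and rings on which agents choose between adjacent locations.

In Section 4 we keep the monotonicity assumptions of [18] and drop their convexity and concavity assumptions. Our main result, Theorem 2, computes an exactly persuasive mechanism with welfare at least
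$$\mathrm{OPT}-\varepsilon V-4\sqrt{VD}.$$
If an optimal mechanism always puts at least $k$ agents at each occupied location, the loss is at most $(\varepsilon+4/\sqrt k)V$. The algorithm also returns a mechanism that meets the bound in *every* equilibrium. For bounded utilities, the guarantee for the persuasive mechanism extends to priors known only through samples, with an arbitrarily small further loss. This covers independent resources at all locations, where the number of states is exponential.

The table compares the results. Its last three rows need the monotonicity assumptions.

| Setting | Welfare loss | Time, up to $\mathrm{poly}(I)$ |
|---|---|---|
| One destination [18] | $0$ | $1$ |
| $m$ locations [19] | $0$ | $N^{O(m)}$ |
| Treewidth $w$ (Theorem 1) | $0$ | $(sN)^{O(w)}$ |
| Treewidth $w$ (Theorem 2) | $\varepsilon V+4\sqrt{VD}$ | $(sw/\varepsilon)^{O(w)}$ |
| Layering of width $h$; $h=3$ if planar (Theorem 2) | $\varepsilon V+4\sqrt{VD}$ | $(sh/\varepsilon)^{O(h/\varepsilon^2)}$ |
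| $m$ locations, shares in $[0,1]$ (Corollary 1) | $\varepsilon N$ | $(m/\varepsilon)^{O(m)}$ |

In Section 5 we show that, for layerings of bounded width, the constant $4$ cannot be replaced by $1/200$ unless $\mathrm P=\mathrm{NP}$.

### 1.2 Related Work

We use Bayesian persuasion [12] in its multi-agent form [2]. The closest work after [18] is that of Zhou, Nguyen and Xu [19]. They solve private and public signaling in singleton congestion games with a constant number of resources. For many resources they show that the dual separation problem of private signaling is NP-hard. Castiglioni et al. [5] study the weaker requirement of ex ante persuasiveness, and prove hardness for asymmetric players. Candogan and Wu [4] study public signals on spatial networks with a continuum of agents.

Linear programs over consistent local marginals are a standard tool for correlated equilibria of tree-like graphical games [11, 17]. Those results do not apply directly here, since all agents who can reach one location form a clique in the graphical game. Theorem 1 applies the same idea to the access graph, with counters for the loads.

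Koessler, Scarsini and Tomala [13] show that in nonatomic games with a concave potential, all equilibria of a suitable direct information structure yield the intended total payoff. Our Proposition 1 is a quantitative counterpart for finitely many agents. Its proof begins by adding the incentive inequalities of two outcomes, a folklore device in selfish routing; see [6], and see [7] for comparisons of atomic and nonatomic equilibria.

We also borrow Baker's shifting technique [1], Lampis's rounding of counters along a shallow tree decomposition [16], and the device of Dughmi and Xu [8] of hiding the true state among samples. In our problem each of these breaks the incentive constraints. The main new ingredient is a lower bound on equilibrium welfare that absorbs all three kinds of error and can be maximized by linear programming. We then restore exact incentives with the algorithm of Jiang and Leyton-Brown [10], which builds on [17].

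## 2 Model and Preliminaries

### 2.1 Model

There are agents $i\in[N]$, locations $\ell\in[m]$, and an uncongested option $0$, which represents staying. Agent $i$ chooses $a_i$ from a nonempty menu $A_i\subseteq\{0\}\cup[m]$. All menus have size at most $s$, where $s\ge2$, and every location is on some menu. Let $n_\ell(a)$ be the number of agents choosing $\ell$. In state $\theta$, from a finite set $\Theta$, agent $i$ receives
$$U_i(\theta,a)=F_{a_i}\big(\theta,n_{a_i}(a)\big)-r_i(a_i).$$
Here $F_\ell$ is the sharing function of $\ell$, with $F_0\equiv0$, and $r_i(\ell)$ is a moving cost. We use the conventions $F_\ell(\theta,0)=0$ and $F_\ell(\theta,N+1)=F_\ell(\theta,N)$, and we often suppress $\theta$. The model of [18] is the case $m=1$, $A_i=\{0,1\}$, $F_1(\theta,n)=\theta F(n)$.

Sections 4 and 5 use the following assumption. Section 3 does not need it.

**Assumption 1.** For all $\ell$ and $\theta$, on $n\ge1$ the share $F_\ell(\theta,n)$ is nonnegative and nonincreasing, and the total $nF_\ell(\theta,n)$ is nondecreasing.

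The *access graph* $G$ has the agents and locations as vertices, and an edge $i\ell$ for each location $\ell\in A_i$. A *tree decomposition* assigns a bag of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. Its width is the largest bag size minus one, and the *treewidth* is the least possible width.

We use the following consequence of [14] and [3]. For a graph with $n$ vertices and treewidth $w\ge1$, one can compute in time $2^{O(w)}\mathrm{poly}(n)$ a rooted binary tree decomposition of width $O(w)$ and depth $O(\log n)$.

**Definition 1.** A *layering of width $h$* assigns an integer layer $\tau(x)$ to each vertex $x$ of $G$, so that:

1. the layers of adjacent vertices differ by at most one;
2. for every $k$, the subgraph induced by any $k$ consecutive layers has a tree decomposition with bags of size at most $hk$.

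Two examples motivate the definition.

*Planar networks.* Every planar graph has a layering of width $3$, computable in polynomial time [9]. The access graph is planar if, for instance, the locations on each menu are the two ends of a road in a planar road network.

*Bounded density.* Suppose that the locations are points in the plane, with at most $d$ in each cell of the unit grid, and that each menu lies within distance $1$ of the agent's origin. Take the grid columns as layers. For $k$ consecutive columns, form a path of bags, each holding the locations in three consecutive rows. For each agent, attach a copy of the bag centered on her row and add her to it. This gives width $3d+1$, for any number of agents.

### 2.2 Information structure

The state has a common prior $\mu$, and only the principal observes it. She commits to a *signaling mechanism*, which draws a profile of private signals given $\theta$. The mechanism is *straightforward* if the signal of agent $i$ is a recommendation $a_i\in A_i$. We identify a straightforward mechanism $\phi$ with the joint law of $(\theta,a)$.

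Except in Proposition 2, the prior, the costs and the tables of the $F_\ell$ are given as rational numbers, and $I$ is the total input length. Our algorithms output a mechanism by listing its support and probabilities.

### 2.3 Strategies and equilibrium

A strategy maps an agent's signal to a distribution on her menu. In a Bayes–Nash equilibrium, each strategy maximizes the agent's expected utility given the other strategies. For a straightforward mechanism, define the total regret
$$\rho(\phi)=\sum_i\sum_{\substack{\ell,\ell'\in A_i\\ \ell\ne\ell'}}\Big(\mathbb E\big[\mathbf 1\{a_i=\ell\}\big(U_i(\theta,\ell',a_{-i})-U_i(\theta,a)\big)\big]\Big)_+ .$$
The mechanism is *persuasive* if $\rho(\phi)=0$, that is, if obedience is an equilibrium. We also define
$$W(\phi)=\mathbb E\sum_iU_i(\theta,a),\qquad V(\phi)=\mathbb E\sum_\ell n_\ell F_\ell(n_\ell),\qquad D(\phi)=\mathbb E\sum_\ell F_\ell(n_\ell).$$
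These are the welfare, the resource collected before costs, and the value of one share at each occupied location. Under Assumption 1 we have $0\le D\le V$.

By the revelation principle [2], every equilibrium outcome of every mechanism is the outcome of a persuasive one. The principal's optimum, $\mathrm{OPT}$, is thus the maximum of $W$ over persuasive mechanisms.

## 3 Optimal Private Signaling Mechanism

The direct linear program has a variable for every state and action profile. We replace it by a program over marginals. Proofs of all results are in Appendix A.

Consider a rooted tree and a collection of variables with finite ranges, each attached to a connected set of nodes. Each node $v$ has a set of allowed *labels*, which are assignments to its variables. A *configuration* is an assignment to all variables that gives every node an allowed label.

**Lemma 1.** *Let $p_{\theta v}(\lambda)\ge0$ be given for every state $\theta$, node $v$ and allowed label $\lambda$. These numbers are the marginals of a joint law of a state $\theta\sim\mu$ and a configuration if and only if, for every $\theta$:*

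1. *$\sum_\lambda p_{\theta v}(\lambda)=\mu(\theta)$ for every $v$;*
2. *adjacent nodes induce the same marginal on their common variables.*

*For rational $p$, such a law can be computed in polynomial time, with support no larger than the number of entries of $p$.*

We apply the lemma to a rooted binary tree decomposition $(B_v)$ of $G$. Assign each edge of $G$ to one node whose bag contains it. Attach to node $v$ the following variables:

- the action $a_i$ of each agent $i\in B_v$;
- a load $z_\ell$ and a counter $c_{v\ell}$, both in $\{0,\dots,N\}$, for each location $\ell\in B_v$;
- the counters of the children of $v$.

A label is allowed if, for every location $\ell\in B_v$,
$$c_{v\ell}=\#\{i:\ i\ell\text{ is assigned to }v,\ a_i=\ell\}+\sum_{u\text{ child of }v:\ \ell\in B_u}c_{u\ell},\tag{1}$$
and if $z_\ell=c_{v\ell}$ whenever $v$ is the highest node containing $\ell$. Each profile $a$ then extends to exactly one configuration, and in it $z_\ell=n_\ell(a)$.

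Call a function *local* if it is a sum of terms that each depend on $\theta$ and on the label of one node. The expectation of a local function is linear in $p$. For every edge $i\ell$, every function of $(\theta,a_i,z_\ell)$ is local. Hence the following is a linear program:
$$\begin{aligned}
\max_p\quad&\mathbb E\sum_i\sum_{\ell\in A_i}\mathbf 1\{a_i=\ell\}\big(F_\ell(z_\ell)-r_i(\ell)\big)\\
\text{s.t.}\quad&\mathbb E\big[\mathbf 1\{a_i=\ell\}\big(F_{\ell'}(z_{\ell'}+1)-r_i(\ell')-F_\ell(z_\ell)+r_i(\ell)\big)\big]\le0\quad\text{for all }i\text{ and }\ell\ne\ell'\text{ in }A_i,\\
&p\ge0\text{ satisfies the conditions of Lemma 1.}
\end{aligned}\tag{LP}$$

**Theorem 1.** *For arbitrary sharing functions and costs, an optimal private signaling mechanism can be computed in time $(sN)^{O(w)}\mathrm{poly}(I)$, where $w$ is the treewidth of the access graph.*

## 4 Near-Optimal Private Signaling Mechanism

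A city grid has large treewidth, and even for moderate $w$ the factor $N^{O(w)}$ is costly. We would like to cut the network into regions and to round the loads. Either step produces recommendations that agents may refuse, so we first study what happens when they do. Assumption 1 is in force throughout this section.

### 4.1 Equilibrium structure

Fix $\delta\in[0,1]$ and a partition of the agents into groups. A *site* is a pair $(\ell,g)$ such that location $\ell$ is on the menu of some agent in group $g$. A location is *interior* if it has one site, and *shared* otherwise. The *split graph* joins each agent $i\in g$ to the sites $(\ell,g)$ with $\ell\in A_i$. It has no edges between different groups.

**Definition 2.** A *draft* is a joint law of $(\theta,a,z)$, where $\theta\sim\mu$, $a$ is an action profile, and $z$ gives each site a *nominal load* in $\{0,\dots,N\}$. At every interior location, the nominal load $z_\ell$ must satisfy
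$$n_\ell(a)\le z_\ell\le(1+\delta)\,n_\ell(a).\tag{2}$$
Nominal loads at shared locations are unrestricted.

For $i\in g$ write $z_{i\ell}=z_{(\ell,g)}$, and let $f_i=F_{a_i}(z_{ia_i})$ be the nominal share of agent $i$. All terms involving $F_0$ are zero. Define
$$\hat W=\mathbb E\sum_i\big(f_i-r_i(a_i)\big),\qquad \hat V=\mathbb E\sum_if_i,\qquad \hat D=\mathbb E\sum_{\ell\text{ interior}}F_\ell(z_\ell),$$
$$\hat S=\mathbb E\sum_{\ell\text{ shared}}\Big(\sum_{i:\,a_i=\ell}f_i+\sum_{\text{sites }(\ell,g)}z_{(\ell,g)}F_\ell(z_{(\ell,g)})\Big),$$
$$\hat\rho=\sum_i\sum_{\substack{\ell,\ell'\in A_i\\ \ell\ne\ell'}}\Big(\mathbb E\big[\mathbf 1\{a_i=\ell\}\big(F_{\ell'}(z_{i\ell'}+1)-r_i(\ell')-(1+\delta)f_i+r_i(\ell)\big)\big]\Big)_+ .$$
For $t>0$, the *certificate* of the draft is
$$C_t=\hat W-t\hat V-\Big(1+\frac1{4t}\Big)\hat K,\qquad\text{where }\ \hat K=2\hat D+\hat S+\hat\rho+2\delta\hat V.$$
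The four terms of $\hat K$ account for the indivisibility of agents, the cuts, the violated incentive constraints and the rounding.

Suppose now that the principal sends $a_i$ to agent $i$. A *response* is a random tuple of maps $\sigma_i:A_i\to A_i$, independent of $(\theta,a,z)$. It leads to the actions $b_i=\sigma_i(a_i)$. We call the response *stable* if no agent would gain by always obeying instead:
$$\mathbb E\,U_i(\theta,b)\ge\mathbb E\,U_i(\theta,a_i,b_{-i})\quad\text{for all }i.$$
Every Bayes–Nash equilibrium, pure or mixed, gives a stable response. The next lemma is the key step.

**Lemma 2.** *For every draft, every stable response and every $t>0$,*
$$\mathbb E\sum_iU_i(\theta,b)\ge C_t .$$

The lemma places no limit on how many agents disobey or how far the displacement travels. It already has a consequence for equilibrium selection.

**Proposition 1.** *Under Assumption 1, every Bayes–Nash equilibrium of a persuasive mechanism $\phi$ has welfare at least $W(\phi)-4\sqrt{V(\phi)D(\phi)}$.*

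**Remark.** Mixed equilibria need care even with one destination. Theorem 2 of [18] asserts that a pure threshold equilibrium maximizes welfare under any common belief, and this fails as stated. Take a known state, $(F(1),F(2),F(3))=(6,5,4)$ and costs $(0,4.9,4.9)$. The threshold equilibrium has two movers and welfare $5.1$. It is also an equilibrium for agent 1 to move while each other agent moves with probability $0.1$, and its welfare is $5.8$. We do not use that theorem.

A suitable stable response can be found efficiently and built into the recommendations.

**Lemma 3.** *Given a draft with explicitly listed rational probabilities, one can compute in polynomial time a stable response for which the law of $(\theta,b)$ is a persuasive mechanism.*

### 4.2 Computing the mechanism

By Lemmas 2 and 3, it suffices to find a draft with a large certificate. We do so by rounding the counters in (1).

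**Lemma 4.** *Let $1/\delta$ be a positive integer, and let the split graph have treewidth at most $w'$. There is a family of drafts with the following properties.*

1. *For rational $t>0$, a draft maximizing $C_t$ over the family can be computed in time $(sw'/\delta)^{O(w')}$ times a polynomial in $I$ and the length of $t$.*
2. *For every straightforward mechanism $\phi$, the family contains a draft in which $(\theta,a)\sim\phi$ and $n_\ell(a)\le z_{(\ell,g)}\le(1+\delta)n_\ell(a)$ at every site.*

**Algorithm 1.** The input is an instance, an accuracy $\varepsilon$, and optionally a layering $\tau$.

1. Set $q=\lceil7/\varepsilon\rceil$ and $\delta=1/q^2$.
2. Without a layering, use the partition with a single group. With a layering, use $q^2$ partitions: for $j=0,\dots,q^2-1$, group the agents by the value of $\lfloor(\tau(i)-j)/q^2\rfloor$.
3. For each partition and each $t\in\{1/q,2/q,\dots,1\}$, maximize $C_t$ by Lemma 4. Keep the draft with the largest value, and let $\hat\phi$ be its law of $(\theta,a)$.
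4. Apply Lemma 3 to this draft, and let $\psi$ be the law of $(\theta,b)$. Return $\hat\phi$ and $\psi$.

We can now state the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and $0<\varepsilon\le1/2$. The mechanism $\psi$ returned by Algorithm 1 is persuasive. For every persuasive mechanism $\phi$, and in particular for an optimal one, both $\psi$ and every Bayes–Nash equilibrium of $\hat\phi$ have welfare at least*
$$W(\phi)-\varepsilon V(\phi)-4\sqrt{V(\phi)D(\phi)}.\tag{3}$$
*The running time is*

- *$(sw/\varepsilon)^{O(w)}\,\mathrm{poly}(I)$ without a layering, where $w$ is the treewidth of the access graph;*
- *$(sh/\varepsilon)^{O(h/\varepsilon^2)}\,\mathrm{poly}(I)$ with a layering of width $h$.*

*In both cases the degree of the polynomial is an absolute constant.*

Together, Theorems 1 and 2 remove the number of locations from the exponent of $N$, at the price of a small additive loss.

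**Corollary 1.** *Suppose that Assumption 1 holds, all shares lie in $[0,1]$, and $0<\varepsilon\le1/2$. A persuasive mechanism with welfare at least $\mathrm{OPT}-\varepsilon N$ can be computed*

1. *on every instance, in time $(m/\varepsilon)^{O(m)}\mathrm{poly}(I)$;*
2. *given a layering of width $h$, in time $(sh/\varepsilon)^{O(h/\varepsilon^2)}\mathrm{poly}(I)$, provided that $N\ge64m/\varepsilon^2$.*

In a large network there may be too many states to list. Suppose instead that we can draw independent samples from $\mu$, and that each state is presented by its table of shares.

**Proposition 2.** *Suppose that Assumption 1 holds and all utilities lie in $[-1,1]$. Let $0<\varepsilon\le1/2$, $q=\lceil7/\varepsilon\rceil$, $\eta>0$ and $M=\lceil(2qNs^2/\eta)^2\rceil$. There is an exactly persuasive mechanism whose welfare is at least (3) minus $\eta$, for every persuasive $\phi$. Its recommendations are generated from the realized state and $M-1$ samples, by one run of Algorithm 1 on an instance with $M$ states.*

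## 5 Computational Limits

One may suspect that the term $\sqrt{VD}$ is an artifact of our analysis. The next theorem shows that it is needed, even when $D/V$ is arbitrarily small.

**Theorem 3.** *For every $\gamma>0$ there is an $\varepsilon>0$ for which it is NP-hard to compute a persuasive mechanism with welfare at least*
$$\mathrm{OPT}-\varepsilon V-\tfrac1{200}\sqrt{VD},$$
*where $V$ and $D$ are those of an optimal mechanism. This holds for instances that satisfy Assumption 1, have two states, have menus of size at most $8$, come with a layering of width $24$, and satisfy $D\le\gamma V$ under every mechanism.*

*Moreover, for some absolute constant $c>0$, attaining $\mathrm{OPT}-cN$ is NP-hard under Assumption 1 with shares in $[0,1]$ and the same bounds on states, menus and width.*

The second statement shows that the density condition in part 2 of Corollary 1 cannot simply be dropped. In the reduction, one agent can be persuaded to take a certain action only if a formula is satisfiable. That action starts a chain of displacements, which relieves a crowded location.

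## 6 Discussion

The difficulty of private signaling depends on how the locations are connected, and not only on how many there are. Bounded treewidth permits an exact solution. Under Assumption 1 and with bounded menus, a layering of bounded width permits an exactly persuasive approximation, whose residual loss has the best possible order in $V$ and $D$ unless $\mathrm P=\mathrm{NP}$.

The loss in (3) is measured against the resource collected. It is therefore a multiplicative guarantee only when optimal welfare is a fixed fraction of $V$ and $D/V$ is small. The instances of Theorem 3 have a layering of bounded width but need not be planar, and we have not proved the lower bound for planar access graphs. Finally, our agents move only once. Signaling to agents who migrate repeatedly, which [18] also proposes, is not addressed here.

## Appendix A: Proofs

### Proof of Lemma 1

The conditions are clearly necessary. For the converse, fix $\theta$ and repeat the following step while positive mass remains.

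Choose a label of the root with a positive entry. Going down the tree, choose for each node a label with a positive entry that agrees with its parent's label on their common variables. Such a label exists by condition 2. Each variable is attached to a connected set of nodes, so the chosen labels define a configuration. Give this configuration, in state $\theta$, the smallest of the chosen entries as its probability. Subtract that amount from all the chosen entries.

The step preserves nonnegativity, condition 2, and the equality of the total masses at all nodes. It also sets at least one entry to zero, which bounds the number of steps. All numbers remain integer multiples of the reciprocal of a common denominator of $p$, so their lengths stay polynomial. ∎

### Proof of Theorem 1

Compute a rooted binary tree decomposition of width $O(w)$, and fix a profile $a$. The nodes containing $\ell$ form a subtree, and each edge at $\ell$ is assigned to exactly one of them. By induction from the leaves, (1) forces $c_{v\ell}$ to count the edges $i\ell$ with $a_i=\ell$ that are assigned to $v$ or to a descendant of $v$. Thus $a$ has a unique extension to a configuration, and in it $z_\ell=n_\ell(a)$.

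By Lemma 1, the feasible points of (LP) are exactly the marginals of persuasive mechanisms, and the objective is their welfare. Each node has $O(w)$ variables and hence $(sN)^{O(w)}$ labels. We solve (LP) and recover the mechanism by Lemma 1, within the stated time. ∎

### Proof of Lemma 2

Write $n_\ell=n_\ell(a)$ and $n'_\ell=n_\ell(b)$. Agent $i$ *leaves* $\ell$ if $a_i=\ell\ne b_i$, and *enters* $\ell$ if $b_i=\ell\ne a_i$.

**Step 1: adding the incentive inequalities.** Condition on $\sigma$, which is independent of the draft. The definition of $\hat\rho$ then gives
$$\mathbb E\sum_{i:\,b_i\ne a_i}\Big(F_{b_i}(z_{ib_i}+1)-r_i(b_i)-(1+\delta)f_i+r_i(a_i)\Big)\le\hat\rho .$$
Stability gives
$$\mathbb E\sum_{i:\,b_i\ne a_i}\Big(F_{a_i}(n'_{a_i}+1)-r_i(a_i)-F_{b_i}(n'_{b_i})+r_i(b_i)\Big)\le0 .$$
The costs cancel when we add the two inequalities. Grouping the other terms by location, we obtain
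$$0\le\hat\rho+\delta\hat V+\mathbb E\sum_\ell T_\ell,\tag{4}$$
where
$$T_\ell=\sum_{i\text{ leaves }\ell}\big(F_\ell(z_{i\ell})-F_\ell(n'_\ell+1)\big)+\sum_{i\text{ enters }\ell}\big(F_\ell(n'_\ell)-F_\ell(z_{i\ell}+1)\big).$$

**Step 2: bounding $T_\ell$.** Fix a realization and a location, and drop the index $\ell$. Put $\partial(k)=F(k)-F(k+1)$. Assumption 1 gives
$$0\le k\,\partial(k)\le F(k+1)\le F(k)\qquad(1\le k\le N).\tag{5}$$

Suppose first that the location is shared. The agents who leave contribute at most $\sum_{i:a_i=\ell}f_i$. Consider the agents who enter through a site with nominal load $z$. If $n'>z$, their contribution is nonpositive. Otherwise it is at most $n'F(n')\le zF(z)$. The shared locations therefore contribute at most $\hat S$ to (4).

Now let the location be interior, with nominal load $z$. If $n'>z$, define
$$d=n'-z,\qquad\Delta=F(z+1)-F(n')\ge0 .$$
Otherwise define $d=\Delta=0$. We claim that
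$$T\le2F(z)+\delta nF(z)-d\Delta.\tag{6}$$
Let $o$ agents leave and $e$ agents enter. Then $o\le n\le z$, $e\le n'$ and $e-o=n'-n$.

*Case $n'>z$.* Here
$$T=o\big(\partial(z)+\partial(n')\big)-(e-o)\Delta,\qquad e-o\ge d .$$
The first term vanishes if $o=0$. Otherwise $1\le o\le z<n'$, and (5) bounds it by $2F(z)$. This gives (6).

*Case $n'=0$.* Here $T=o\,(F(z)-F(1))\le0$, because either $o=0$ or $z\ge1$.

*Case $1\le n'\le z$.* By (2), we have $n\ge1$. Using (5) and $e\le n'\le z$,
$$\begin{aligned}T&=(n'-n)\big(F(n'+1)-F(z)\big)+e\big(\partial(n')+\partial(z)\big)\\&\le(n'+1-n)\big(F(n'+1)-F(z)\big)+2F(z).\end{aligned}$$
The product in the last line is nonpositive unless $n<n'+1<z$. In that range its first factor is at most $z-n\le\delta n$. Its second factor is at most $F(n)-F(z)\le\delta F(z)$, because $nF(n)\le zF(z)\le(1+\delta)nF(z)$. Since $\delta\le1$, this proves (6).

Substituting these bounds into (4) yields
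$$\mathbb E\sum_{\ell\text{ interior}}d_\ell\Delta_\ell\le2\hat D+\hat S+\hat\rho+2\delta\hat V=\hat K.\tag{7}$$

**Step 3: bounding the loss.** Whether or not $b_i=a_i$, we have $U_i(\theta,a_i,b_{-i})\ge F_{a_i}(n'_{a_i}+1)-r_i(a_i)$. Stability therefore implies
$$\hat W-\mathbb E\sum_iU_i(\theta,b)\le\mathbb E\sum_i\big(f_i-F_{a_i}(n'_{a_i}+1)\big).\tag{8}$$
The agents recommended to shared locations contribute at most $\hat S$ to the right side.

An interior location contributes $n\,(F(z)-F(n'+1))$, and we may assume that $n\ge1$. If $n'\le z$, this is at most $n\,\partial(z)\le F(z)$. If $n'>z$, it equals
$$n\,\partial(z)+n\Delta+n\,\partial(n')\le2F(z)+n\Delta .$$
In the latter case, since $kF(k)$ is nondecreasing,
$$n\Delta\le(z+1)F(z+1)-(z+1)F(n')\le(n'-z-1)F(n')\le dF(z).$$
Multiplying by $n\Delta$ and taking square roots gives
$$n\Delta\le\sqrt{nF(z)\cdot d\Delta}\le t\,nF(z)+\frac{d\Delta}{4t}.$$
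By (7), the right side of (8) is thus at most $\hat S+2\hat D+t\hat V+\hat K/(4t)$. The lemma follows because $\hat S+2\hat D\le\hat K$. ∎

### Proof of Proposition 1

Regard $\phi$ as a draft with one group, $\delta=0$ and $z_\ell=n_\ell(a)$. Then $\hat W=W$, $\hat V=V$ and $\hat K=2D$. If $V=0$, then $D=0$ and Lemma 2 shows that there is no loss. Otherwise $D>0$, and we take $t=\sqrt{D/(2V)}$. The loss is at most $\sqrt{2VD}+2D\le4\sqrt{VD}$, since $D\le V$. ∎

### Proof of Lemma 3

We use the following theorem of Jiang and Leyton-Brown [10]. Suppose that a succinctly represented game with rational payoffs has polynomially many players and actions. Suppose also that expected payoffs under any product distribution can be computed in polynomial time. Then an exact rational correlated equilibrium with polynomial support can be computed in polynomial time.

Form a game with one player $(i,\ell)$ for each agent $i$ and each $\ell\in A_i$. This player chooses $\sigma_i(\ell)\in A_i$ and receives $\mathbb E[\mathbf 1\{a_i=\ell\}U_i(\theta,b)]$, where the expectation is over the draft.

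Under a product distribution, the actions $b_j=\sigma_j(a_j)$ are independent given a support point of the draft. The number of other agents at a location is then a sum of independent Bernoulli variables, and its law can be computed by convolution. Summing over the support gives the expected payoffs in polynomial time, so the theorem applies.

Draw $\sigma$ from the resulting correlated equilibrium, independently of the draft. The equilibrium conditions say that, for all $i$ and all $\ell,\ell',\ell''\in A_i$,
$$\mathbb E\big[\mathbf 1\{a_i=\ell,\ b_i=\ell'\}\big(U_i(\theta,b)-U_i(\theta,\ell'',b_{-i})\big)\big]\ge0 .$$
Summing over $\ell$ shows that the law of $(\theta,b)$ is persuasive. Taking $\ell''=\ell$ and summing over $\ell$ and $\ell'$ shows that the response is stable. Both the draft and $\sigma$ have polynomial support, so the law of $(\theta,b)$ can be listed. ∎

### Proof of Lemma 4

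The split graph has $O(I)$ vertices. Compute a rooted binary tree decomposition of it with width $O(w')$ and $H=O(\log I)$ levels. Set $\xi=\delta/(2H)$ and
$$Z=\{0,N\}\cup\Big(\big\{\lfloor(1+\xi)^j\rfloor:\ j=0,1,2,\dots\big\}\cap[N]\Big).$$
Then $|Z|=O(\delta^{-1}\log^2I)$. For an integer $x\ge0$, let $R(x)$ be the least element of $Z$ that is at least $\min(x,N)$. Considering the first power of $1+\xi$ that reaches $x$, and noting that $R(0)=0$, we get
$$\min(x,N)\le R(x)\le(1+\xi)x.\tag{9}$$

Use the labels of Section 3, with sites in place of locations and with three changes:

- loads and counters range over $Z$;
- at sites of interior locations, $R$ is applied to the right side of (1);
- sites of shared locations have no counters, and their loads are unconstrained in $Z$.

Consider a counter at a node whose subtree has $k$ levels, and let $y\le N$ be the value it would have without rounding. By (9) and induction, the counter lies between $y$ and $(1+\xi)^ky$. Since $(1+\xi)^H\le e^{\delta/2}\le1+\delta$, every configuration satisfies (2). Our family consists of the laws of $(\theta,a,z)$ induced by joint laws of $\theta\sim\mu$ and a configuration.

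For property 2, draw $(\theta,a)$ from $\phi$ and compute the counters from the leaves upward. Give every site of a shared location $\ell$ the load $R(n_\ell(a))$.

For property 1, note that $\hat W,\hat V,\hat D,\hat S$ and the expectations inside $\hat\rho$ are expectations of local functions. The coefficient of $\hat\rho$ in $C_t$ is negative. We may therefore replace each positive part by a variable that is at least zero and at least the corresponding expectation. Maximizing $C_t$ is then a linear program over the marginals of Lemma 1, and that lemma recovers the draft.

Each node has $(s|Z|)^{O(w')}$ labels. The inequality $(\ln I)^j\le j!\,I$, with $j=O(w')$, bounds this number by $(sw'/\delta)^{O(w')}I$. The running time follows. ∎

### Proof of Theorem 2

Let $C^*$ be the largest certificate found in Step 3. By Lemmas 2 and 3, the mechanism $\psi$ is persuasive, and both $\psi$ and every equilibrium of $\hat\phi$ have welfare at least $C^*$. It remains to bound $C^*$ and the running time.

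**Choosing a partition.** Let $\phi$ be any straightforward mechanism, with values $W,V,D,\rho$. If there is only one group, no location is shared.

With a layering, the agents who can reach $\ell$ lie in layers $\tau(\ell)-1$, $\tau(\ell)$ and $\tau(\ell)+1$. Hence $\ell$ has at most two sites. It is shared in partition $j$ only if $j\equiv\tau(\ell)$ or $j\equiv\tau(\ell)+1\pmod{q^2}$. By averaging over $j$, some partition satisfies
$$\mathbb E_\phi\sum_{\ell\text{ shared}}n_\ell F_\ell(n_\ell)\le2\delta V.\tag{10}$$

**Bounding the certificate.** For this partition, take the draft given by property 2 of Lemma 4. At every site, with true load $n$ and nominal load $z$, Assumption 1 gives
$$F(z)\le F(n)\le(1+\delta)F(z),\qquad F(z+1)\le F(n+1).$$
These inequalities also hold for $n=0$, since then $z=0$. It follows that
$$\hat W\ge W-\delta V,\qquad\hat V\le V,\qquad\hat D\le D,\qquad\hat\rho\le\rho .$$
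A shared location contributes at most $(1+2(1+\delta))\,nF(n)\le5nF(n)$ inside the expectation defining $\hat S$. By (10), $\hat S\le10\delta V$, and so $\hat K\le2D+\rho+12\delta V$. For every $t\in\{1/q,\dots,1\}$ we conclude that
$$C^*\ge W-\Big(t+\frac3q+\frac{13}{q^2}\Big)V-\Big(2+\frac1{2t}\Big)D-q\rho.\tag{11}$$

Now let $\phi$ be persuasive, so that $\rho=0$. If $V=0$, then $D=0$ and $C^*\ge W$. Otherwise let $t$ be the least grid point that is at least $\sqrt{D/(2V)}$. It exists because $D\le V$. Then
$$tV+\frac D{2t}\le\sqrt{2VD}+\frac Vq ,$$
and therefore
$$W-C^*\le\Big(\frac4q+\frac{13}{q^2}\Big)V+\sqrt{2VD}+2D\le\varepsilon V+4\sqrt{VD}.$$

**Running time.** With one group, the split graph is $G$. With a layering, each group and its sites form a copy of a subgraph of $G$ within $q^2+2$ consecutive layers. The split graph is the disjoint union of these copies, so its treewidth is less than $h(q^2+2)$. The algorithm invokes Lemma 4 at most $q^3$ times and Lemma 3 once. This gives both bounds. ∎

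### Proof of Corollary 1

Since shares are at most $1$, we have $V\le N$ and $D\le m$. If $N\ge64m/\varepsilon^2$, Theorem 2 with accuracy $\varepsilon/2$ loses at most $\varepsilon N/2+4\sqrt{Nm}\le\varepsilon N$. This proves part 2.

For part 1, note that $s$ may be taken to be at most $m+1$. Also $w\le m$, as we see from a path of bags that each hold all the locations and one agent. If $N\ge64m/\varepsilon^2$, use Theorem 2 without a layering. Otherwise Theorem 1 finds an optimal mechanism in time $(sN)^{O(m)}\mathrm{poly}(I)=(m/\varepsilon)^{O(m)}\mathrm{poly}(I)$. ∎

### Proof of Proposition 2

Following [8], insert the realized state at a uniformly random position $J$ among $M-1$ independent samples. Treat the entries of the resulting list as $M$ distinct, equally likely states. Run Algorithm 1 on this instance, and draw the recommendations from $\psi$ conditional on entry $J$.

The list consists of $M$ independent samples from $\mu$ and is independent of $J$. Given the list, the state and the recommendations therefore have law $\psi$. The incentive constraints hold conditionally on every list, so the mechanism is exactly persuasive. Its welfare is at least $\mathbb E\,C^*$.

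Let $\phi$ be persuasive for $\mu$. Let $\phi'$ be the mechanism on the list that uses the conditional distributions of $\phi$. The expectations of $W(\phi')$, $V(\phi')$ and $D(\phi')$ over the list are $W(\phi)$, $V(\phi)$ and $D(\phi)$.

The regret $\rho(\phi')$ is a sum of at most $Ns^2$ positive parts. Each is the positive part of an average of $M$ independent variables in $[-2,2]$ with nonpositive mean. Its expectation is at most the standard deviation of the average, which is at most $2/\sqrt M$. Hence $q\,\mathbb E\rho(\phi')\le\eta$.

Apply (11) to $\phi'$, with the fixed value of $t$ chosen for $\phi$ in the proof of Theorem 2, and take expectations. If $V(\phi)=0$, any grid value of $t$ will do. This gives (3) minus $\eta$. ∎

### Proof of Theorem 3

By [15], satisfiability is NP-complete for formulas in which each clause has three distinct variables, each variable occurs in at most four clauses, and the variable–clause incidence graph is planar and connected. Take such a formula and a rooted spanning tree of its incidence graph. Fix an integer $\kappa\ge264$ with $124/\kappa^2\le\gamma$. The states $0$ and $1$ are equally likely.

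**The logic part.** Every logic location has $F(1)=2$ and $F(n)=1$ for $n\ge2$, in both states. An agent *watches* such a location if it is on her menu at cost $1$. It then pays her $1$ if she is alone there and $0$ otherwise. The location is her *post* if it is on her menu at cost $2$. It then pays her $0$ if she is alone and $-1$ otherwise. The logic agents and locations are as follows.

- Each variable has two locations, one for each of its literals, and a *variable agent* who watches both.
- Each clause $c$ has locations $g_c,g'_c,o_c$ and three *occurrence agents*, one for each of its literals. Each of them has post $o_c$, and watches $g_c$, $g'_c$ and the location of her literal.
- Each vertex $v$ of the incidence graph has a *tester*. Unless $v$ is the root, her post is a new location $e_v$. She watches $e_u$ for each child $u$ of $v$. If $v$ is a clause $c$, she also watches $g_c,g'_c,o_c$.

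Call the root's tester $u_0$. Let $Q$ be the maximum of $\kappa$ and the number of logic agents.

**The chain.** Add locations $p_1,\dots,p_{Q+1}$. At each of them a lone agent's share is $20$. With two or more agents, the share is $19$ in state $1$ and $10$ in state $0$. Add also a *hub* with
$$F(0,n)=\kappa+10,\qquad F(1,n)=\kappa-\frac{\min\{(n-\kappa Q)_+,\,Q\}}{2Q}.$$
The remaining agents and options are as follows.

- Agent $u_0$ may also choose $0$ at cost $0$, or $p_1$ at cost $20$. We call $p_1$ her post.
- For $j\in[Q]$, agent $u_j$ may choose $0$ at cost $0$, $p_j$ at cost $18$, or $p_{j+1}$ at cost $20$.
- For $j\in[Q]$, agent $y_j$ may choose $p_j$ at cost $19$, or the hub at cost $\kappa-1$. The hub pays her $11$ in state $0$, and between $1/2$ and $1$ in state $1$.
- There are $\kappa Q$ *residents*, whose only option is the hub, at cost $0$.

**Properties of the instance.** Menus have size at most $8$. Assumption 1 is immediate except at the hub in state $1$. There, wherever $F$ decreases, we have $n\,\partial(n)\le(\kappa+1)/2\le F(n+1)$, so $nF(n)$ is nondecreasing.

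Merge the logic agents and locations that belong to each vertex of the incidence graph. Each merged class has at most $8$ members. The result is the incidence graph, joined by one edge to the chain part. The chain part consists of a path, paths of length two from it to the hub, and leaves at the hub. The merged graph is thus planar, and a layering of width $3$ for it pulls back to a layering of width $24$ for $G$.

There are at most $3Q$ nonresidents. Under every mechanism,
$$\tfrac12\kappa^2Q\le V\le(\kappa+3)(\kappa+10)Q\le2\kappa^2Q,\qquad D\le\kappa+10+60Q\le62Q.\tag{12}$$
In particular, $D\le\gamma V$.

**Satisfiable formulas.** Fix a satisfying assignment. Send each variable agent to her true literal. In each clause, send the occurrence agent of one true literal to $o_c$, and send the other two to $g_c$ and $g'_c$, one each. Send all testers except $u_0$ to their posts.

In state $1$, send $u_0,\dots,u_Q$ to $0$ and each $y_j$ to $p_j$. In state $0$, send each $y_j$ to the hub. In that state, send each $u_j$, $0\le j\le Q$, to $0$ or to $p_{j+1}$ according to an independent fair coin.

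We check that this mechanism is persuasive.

- A logic agent at a watched location gets $1$, her highest possible payoff. Every other logic agent gets $0$ and all locations she watches are occupied, so no option pays her more.
- Agent $y_j$ gets $1$ in state $1$ and $11$ in state $0$. Neither can be improved.
- For $j\ge1$, agent $u_j$ gets $0$, and only $p_j$ could pay her more. Moving there pays $1$ in state $1$. In state $0$ it pays $(2-8)/2=-3$ on average, whatever her own coin shows. The recommendation $p_{j+1}$ occurs only in state $0$, so she obeys it. For the recommendation $0$, the unnormalized gain from deviating is $\frac12-\frac34<0$.

Nonresidents receive nonnegative payoffs, and each resident receives $\kappa+5$ on average. Hence
$$\mathrm{OPT}\ge\kappa Q(\kappa+5).\tag{13}$$

**Unsatisfiable formulas.** Consider any persuasive mechanism. A post pays at most $0$. Switching to a watched location pays at least $0$, and pays $1$ if that location is empty. Therefore, almost surely, whenever an agent is at her post, all locations she watches are occupied.

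Suppose that $u_0$ is at $p_1$ in some profile of positive probability. The location $e_v$ can be reached only by the testers of $v$ and of its parent. By induction down the spanning tree, every tester is then at her post. For each clause $c$, the locations $g_c,g'_c,o_c$ are thus occupied, necessarily by the three occurrence agents of $c$. So no occurrence agent is at a literal location. The agent at $o_c$ is at her post, so the location of her literal is occupied, necessarily by the variable agent. The positions of the variable agents then satisfy every clause, a contradiction. Hence $u_0$ is never at $p_1$.

We now proceed along the chain. Suppose that $u_{j-1}$ is never at $p_j$, where $j\in[Q]$, and let
$$\alpha=\mathbb P(u_j\text{ is not at }p_j),\qquad\beta=\mathbb P(\theta=0,\ y_j\text{ is at }p_j),\qquad\zeta=\mathbb P(\theta=1,\ u_j\text{ and }y_j\text{ are at }p_j).$$
The other options of $u_j$ pay at most $0$. Location $p_j$ pays her at least $1$, except that it pays $-8$ when $\theta=0$ and $y_j$ is there. Her incentive constraints give
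$$\alpha-9\beta\le0 .$$
If $y_j$ switches from $p_j$ to the hub, she gains at least $10$ in state $0$. In state $1$ she gains at least $1/2$ when $u_j$ is at $p_j$, and at least $-1/2$ otherwise. Her incentive constraint gives
$$10\beta+\zeta/2-\alpha/2\le0 .$$
Together these force $\alpha=\beta=\zeta=0$. So $y_j$ is always at the hub and $u_j$ is never at $p_{j+1}$, and the induction continues.

In state $1$ the hub therefore holds $\kappa Q+Q$ agents, and each resident receives $\kappa-1/2$. Every nonresident receives at most $11$ in either state. Since $\kappa\ge264$,
$$\mathrm{OPT}\le\kappa Q(\kappa+5)-\frac{\kappa Q}4+33Q\le\kappa Q(\kappa+5)-\frac{\kappa Q}8.\tag{14}$$

**Conclusion.** Let $\varepsilon=1/(64\kappa)$. By (12),
$$\varepsilon V+\frac{\sqrt{VD}}{200}\le\frac{\kappa Q}{32}+\frac{12\kappa Q}{200}<\frac{\kappa Q}8 .$$
By (13) and (14), the welfare of a persuasive mechanism meeting the stated guarantee reveals whether the formula is satisfiable. This proves the first statement.

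For the second, take $\kappa=264$ and divide all shares and costs by $274$. Shares then lie in $[0,1]$. The gap between (13) and (14) becomes $33Q/274$, while $N\le267Q$. Any positive $c<33/(274\cdot267)$ therefore suffices. ∎
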